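# An inertial proximal gradient method that is optimal in both gradient and proximal calls under polynomial spectral decay

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize a sum $f+g$ of convex functions on a Hilbert space, where $f$ is accessed through its gradient and $g$ through its proximal operator, with any stepsize. The curvature of $f$ is dominated by $A^*A$, where the linear operators $A$ and $A^*$ can be applied but the singular values $s_j$ are unknown. Given $\varepsilon$ and a bound $R$ on the distance to a minimizer, our deterministic method finds an $\varepsilon$-minimizer with $O(1+\sum_j(L_j+L_j^2))$ gradients, proximal steps and operator products in total, where $L_j=\log_+(s_jR/(j\sqrt\varepsilon))$. If $s_j\asymp j^{-\beta}$ with $\beta>0$, this gives the rate $O(n^{-2-2\beta})$ in place of the $O(n^{-2})$ of FISTA. In that case no deterministic method can lower the order of the number of gradients or of proximal steps, even if the other oracle is free. Only oracle calls are counted; auxiliary computations, which include centroids, are not.

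**Keywords:** convex minimization problem; proximal gradient method; inertial method; oracle complexity; singular values

**Mathematics Subject Classification:** 65K05, 90C25, 90C60

## 1. Introduction

Let $H$ be a real Hilbert space. Our subject is the problem

$$\min_{x\in H}F(x),\qquad F=f+g, \tag{1.1}$$

where $g:H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, and $f:H\to\mathbb R$ is convex and differentiable with

$$f(x+d)\le f(x)+\langle\nabla f(x),d\rangle+\tfrac12\|Ad\|^2\qquad(x,d\in H) \tag{1.2}$$

for a bounded linear operator $A$ into a Hilbert space $H'$. The choice $A=\sqrt L\,I$ gives the usual assumption that $\nabla f$ is $L$-Lipschitz. In image restoration, $A$ is a multiple of the blur, and most of its singular values are far smaller than $\|A\|$.

The forward-backward method **(FB)** iterates $x_{n+1}=\operatorname{prox}_{\lambda g}(x_n-\lambda\nabla f(x_n))$. In 2009, Beck and Teboulle [3] combined it with Nesterov's inertial parameters $\theta_n$ to obtain **(FISTA)**:

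$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\operatorname{prox}_{g/L}\big(w_n-\tfrac1L\nabla f(w_n)\big). \tag{1.3}$$

Its error is $O(LR^2/n^2)$, where $L=\|A\|^2$ and $R$ bounds the initial distance to a minimizer.

In 2022, Kesornprom and Cholamjiak [11] studied an inertial form **(IMFB)** of Tseng's method [19] that does not need $L$:

$$\begin{aligned}y_n&=\operatorname{prox}_{\lambda_ng}(w_n-\lambda_n\nabla f(w_n)),\\ x_{n+1}&=y_n-\lambda_n(\nabla f(y_n)-\nabla f(w_n)),\\ \lambda_{n+1}&=\min\Big\{\lambda_n,\frac{\delta\|w_n-y_n\|}{\|\nabla f(w_n)-\nabla f(y_n)\|}\Big\}.\end{aligned} \tag{1.4}$$

They proved weak convergence for summable $\theta_n$, compared eight methods on three blurs, and left rates for future work. Their comparison raises a more basic question. *For a given blur, how fast can a method built from gradients and proximal steps be?* A scalar stepsize adapts to one number, whereas the answer may depend on the whole spectrum.

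In 2023, Liu et al. [13] minimized $\mu$-strongly convex quadratics with $\tilde O(\min_k\{k+\sqrt{q_k/\mu}\})$ gradients, where $q_k$ is the $k$th eigenvalue of the Hessian. Their extension to other smooth functions assumes a Lipschitz Hessian. A term $g$ can be accommodated by taking proximal steps in a metric of the form identity plus low rank, as in Becker et al. [4]. Each such step is then an inner problem, which in general needs many ordinary proximal steps.

Cutting planes have been combined with gradient steps by Bubeck and Lee [6] and by Gladin et al. [10]. Very recently, [15] and [21] obtained bounds for a single first-order oracle that depend on the geometry or the dimension. For saddle problems with an $m$-dimensional block and condition number $\varkappa$ in the other block, Fomin and Gasnikov [9] reduced the factor $m\sqrt\varkappa$ of nested schemes to $\sqrt{m\varkappa}$, which is still a product.

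We show that (1.1) can be solved with no product loss when $f$ and $g$ are both black boxes and every call is charged. Assume that products with $A$ and $A^*$ are available and that $R$ is known. Theorem 3.1 reaches accuracy $\varepsilon$ with

$$O\Big(1+\sum_{j\ge1}(L_j+L_j^2)\Big)\ \text{calls},\qquad L_j=\log_+\frac{s_j(A)R}{j\sqrt\varepsilon}. \tag{1.5}$$

In particular, $k$ large singular values cost an *additive* $O(k(1+L_1)^2)$ calls on top of $O(1+s_{k+1}R/\sqrt\varepsilon)$. Theorem 3.2 shows that, for polynomially decaying $s_j$, the order (1.5) is optimal among deterministic methods for each of the two oracles separately.

The two oracles give the gradients of $f$ and of a regularized conjugate of $g$, so together they lead to a saddle problem. We solve it by joining inertial averaging, as in Chen et al. [7], with centroid cuts [12, 17] and accuracy certificates [16]. Two further ideas make this work. A small shift of the centroid turns the skew coupling into a source of progress (Lemma 3.2). The coupling also adds a large term to the normal of each cut, but this term changes slowly and so costs little volume (Lemma 3.4).

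## 2. Basic definitions and lemmas

We write $\log_+t=\log\max\{t,1\}$, $\|v\|_B^2=\langle Bv,v\rangle$, $v\otimes v=\langle v,\cdot\rangle v$ and

$$D_\varphi(y,x)=\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle .$$

The singular values of a bounded operator $T$ are

$$s_j(T)=\sup_{\dim V=j}\ \min_{v\in V,\ \|v\|=1}\|Tv\|,$$

with $s_j(T)=0$ when $j$ exceeds the dimension. They are the same for $T$ and $T^*$. If only finitely many exceed $h>0$, their squares form the part of the spectrum of $T^*T$ above $h^2$, counted with multiplicity.

For $\sigma>0$ put $g_\sigma=g+\frac\sigma2\|\cdot-x_0\|^2$ and $F_\sigma=f+g_\sigma$. The conjugate $g_\sigma^*$ has the $1/\sigma$-Lipschitz gradient (see [2])

$$\nabla g_\sigma^*(p)=\operatorname{prox}_{g/\sigma}(x_0+p/\sigma). \tag{2.1}$$

**Definition 2.1.** *Let $N\ge1$. Let $\Gamma$ be a continuous affine function on a Hilbert space $E$, and let $P\subset E$ be a closed polyhedron with nonempty interior. Take a finite-dimensional subspace $V$ containing $\nabla\Gamma$ and the normals of $P$, and let $\gamma$ be the Gaussian measure $\mathcal N(0,I/N)$ on $V$. Define*

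$$Z=\int_{P\cap V}e^\Gamma d\gamma,\qquad d\pi=Z^{-1}\mathbf 1_Pe^\Gamma d\gamma,\qquad m=\int z\,d\pi(z),\qquad \|v\|_\pi^2=\operatorname{Var}_\pi\langle v,\cdot\rangle,$$

*where in the last formula $V$ is chosen to contain $v$.*

Enlarging $V$ multiplies $\pi$ by an independent centered Gaussian, so $Z$, $m$ and $\|v\|_\pi$ do not depend on $V$. By Prékopa's theorem, every nonconstant affine function has a log-concave density under $\pi$.

**Lemma 2.1.** [14, Section 5] *Let the real random variable $\zeta$ have a log-concave density, mean $0$ and standard deviation $s$. Then $\mathbb P(\zeta\le0)\ge1/e$, the density is at most $1/s$, and $\mathbb P(|\zeta|>ts)\le e^{1-t}$ for $t\ge0$.*

The tail bound gives $\mathbb E|\zeta|^j\le e\,j!\,s^j$. Hence

$$\mathbb P(\zeta<-s/10)>\tfrac14,\qquad\text{and}\qquad \mathbb Ee^\zeta\le1+6s^2\ \text{ if }s\le\tfrac12. \tag{2.2}$$

**Lemma 2.2.** [5] *In Definition 2.1, $\|v\|_\pi\le\|v\|/\sqrt N$ for every $v$.*

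**Lemma 2.3.** [18] *A centered Gaussian vector $(\zeta_1,\dots,\zeta_n)$ satisfies $\mathbb P(|\zeta_i|\le c_i\text{ for all }i)\ge\prod_i\mathbb P(|\zeta_i|\le c_i)$.*

**Lemma 2.4.** *For $v_0\in E$ and a bounded finite-rank operator $T$ on $E$, there is $\xi\in E$ with*

$$|\langle v,\xi\rangle|\le\|v\|_\pi\quad(v\in E),\qquad\langle v_0-T\xi,\xi\rangle=\|v_0-T\xi\|_\pi .$$

*In particular, $\|\xi\|\le1/\sqrt N$.*

*Proof.* Let $V$ also contain $v_0$ and the range of $T$. Let $\mathcal E\subset V$ be the ellipsoid whose support function on $V$ is $\|\cdot\|_\pi$. Its points satisfy the first condition. By Brouwer's theorem, the map $\xi\mapsto\operatorname{proj}_{\mathcal E}(\xi+v_0-T\xi)$ has a fixed point. This point maximizes $\langle v_0-T\xi,\cdot\rangle$ over $\mathcal E$, which is the second condition. The norm bound follows by taking $v=\xi$ and using Lemma 2.2. □

**Lemma 2.5.** *Let $b_1\ge b_2\ge\dots\ge0$, $\Lambda=\sum_j\log_+(b_j/j)$ and $h\ge e(\Lambda+1)$. Then at most $\Lambda$ of the $b_j$ exceed $h$, and $\sum_j\log_+(b_j/h)\le\Lambda$.*

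*Proof.* Let $n=\lfloor\Lambda\rfloor+1$. If $b_n>en$, the first $n$ terms of $\Lambda$ would each exceed $1$, which is impossible. So $b_j>h$ implies $j\le\Lambda\le h$, and then $\log(b_j/h)\le\log(b_j/j)$. □

## 3. Main result

The following conditions are in force.

(A1) $f$ and $g$ are as in Section 1, and (1.2) holds.

(A2) A point $x_0$ and a number $R>0$ are given, and $F$ has a minimizer $x^*$ with $\|x^*-x_0\|\le R$. We put $F^*=F(x^*)$.

(A3) A *call* is one evaluation of $\nabla f$, $A$, $A^*$, or $\operatorname{prox}_{\lambda g}$ with any $\lambda>0$. Computations with vectors already obtained are exact and are not counted.

Lemma 3.5 will reduce (1.1) to equations of the following kind. On a Hilbert space $E$, let $\Psi$ be convex and differentiable, let $J=-J^*$ be bounded and linear, and suppose that for some $z^*$

$$\nabla\Psi(z^*)+Jz^*=0,\qquad\|z^*\|\le1,\qquad D_\Psi(z+d,z)\le\tfrac12\|Jd\|^2\quad(z,d\in E). \tag{3.1}$$

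Write $\ell_W(z)=\Psi(W)+\langle\nabla\Psi(W),z-W\rangle$. We call an affine function $\chi$ a *certificate*, with nodes $W_i$ and convex weights $\mu_i$, if there is $\bar X\in E$ such that

$$\chi(z)\ge\Psi(\bar X)+\langle Jz,\bar X\rangle-\sum_i\mu_i\ell_{W_i}(z)\qquad(z\in E). \tag{3.2}$$

Convex combinations of certificates are certificates, with the combined weights. At $z=z^*$ the right side of (3.2) equals

$$D_\Psi(\bar X,z^*)+\sum_i\mu_iD_\Psi(z^*,W_i)\ge0. \tag{3.3}$$

The next algorithm seeks a certificate that is at most $1$ on the unit ball. Its constants are chosen for ease of checking.

**Algorithm 3.1.** *Inertial centroid method*

**Initialization:** Fix an integer $N\ge1$. Put $\eta=10^{-20}$, $\kappa=1/20$ and $t_k=2k^2/N$. Start with $k=0$, $X=0$, $\Gamma=0$, $P=E$, the subspace $S=\{0\}$ and an empty list $\mathcal C$.

**Iterative step:** Let $\pi$ and $m$ be given by Definition 2.1. Let $\Pi$ be the orthogonal projector onto $S$, let $\Pi^\perp=I-\Pi$, and set

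$$\hat J=J-\Pi^\perp J\Pi^\perp,\qquad B=\eta N^2I+\eta^{-1}J^*\Pi J,\qquad a=t_{k+1}-t_k,\qquad\theta=a/t_{k+1}.$$

**Step 1.** Take $\xi$ from Lemma 2.4 with $v_0=J(X-m)$ and $T=\kappa\hat J$. Form the inertial point

$$W=(1-\theta)X+\theta(m+\kappa\xi).$$

**Step 2.** Take the forward step

$$G=\nabla\Psi(W)+Jm,\qquad d=-B^{-1}G,\qquad Y=W+d.$$

**Step 3.** If $\|\Pi^\perp Jv\|>\eta N\|v\|$ for $v=d$ or for $v=\Pi^\perp\xi$, the iteration is *rejected*. In that case choose one such $v$, add $y=\Pi^\perp Jv$ and $J^2y$ to $S$, and begin a new iteration. Otherwise the iteration is *accepted*.

**Step 4.** Define the affine functions

$$\rho(z)=\langle\nabla\Psi(W)+Jz,Y-X\rangle+\tfrac12\|d\|_B^2,\qquad\chi(z)=\langle\nabla\Psi(W)+Jz,Y-z\rangle+\tfrac12\|d\|_B^2,$$

and the numbers

$$b=t_k\|\nabla\rho\|_\pi,\qquad c=a\|\nabla\chi\|_\pi,\qquad D=\tfrac12t_{k+1}\|d\|_B^2,\qquad\omega=b+c+D.$$

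Perform one of three updates.

- *Advance*, if $\omega\le1/4$: set $X\leftarrow Y$, $\Gamma\leftarrow\Gamma+t_k\rho+a\chi$ and $k\leftarrow k+1$.
- *Descent*, if $\omega>1/4$ and $t_k\rho(m)\le-\omega/40$: with $\lambda=1/(480\omega)$, set $X\leftarrow X+\lambda(Y-X)$ and $\Gamma\leftarrow\Gamma+\lambda t_k\rho$.
- *Cut*, otherwise: choose $q$ with $\pi(\chi<q)=1/4$, set $P\leftarrow P\cap\{\chi\ge q\}$, and append $\chi$ to $\mathcal C$.

**Termination:** Stop when $k=N$ or after $2\cdot10^5N$ iterations. If $k=N$ and some convex combination of $\Gamma/t_N$ and the members of $\mathcal C$ is at most $1$ on the unit ball, return it. Otherwise report failure.

**Remark 3.1.** Since $\Pi J=-(J\Pi)^*$, the operators $\hat J$ and $B$ are determined by the values of $J$ on a basis of $S$. An iteration therefore uses one value of $\nabla\Psi$ and a bounded number of products with $J$. The stepsize $B^{-1}$ is nonincreasing, as in (1.4), but it shrinks only in finitely many directions. We shall use

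$$\frac2N\le t_{k+1}\le2N,\qquad a\le4,\qquad a^2\le\frac{8t_{k+1}}N,\qquad a(1-\theta)=t_k\theta . \tag{3.4}$$

In an accepted iteration, Step 3 gives

$$\|Jd\|^2\le\eta\|d\|_B^2,\qquad\|(J-\hat J)\xi\|\le\eta\sqrt N. \tag{3.5}$$

**Lemma 3.1.** *Every $\chi$ in Step 4 is a certificate. So is $\Gamma/t_k$ when $k\ge1$, and $\Gamma(z^*)\ge0$ at all times. The nodes and weights are known. The number of rejected iterations is at most $\#\{j:s_j(J)>\eta N\}$.*

*Proof.* By (3.1) and (3.5), $\Psi(Y)\le\ell_W(Y)+\frac12\|d\|_B^2$. Together with $\Psi(X)\ge\ell_W(X)$, this yields

$$\chi(z)\ge\Psi(Y)+\langle Jz,Y\rangle-\ell_W(z),\qquad\rho(z)\ge\Psi(Y)-\Psi(X)+\langle Jz,Y-X\rangle .$$

By induction, using convexity of $\Psi$ at descents,

$$\Gamma(z)\ge t_k\big(\Psi(X)+\langle Jz,X\rangle\big)-\sum_{\text{advances}}a_i\ell_{W_i}(z),\qquad\sum_{\text{advances}}a_i=t_k .$$

With (3.3), this proves the claims about certificates.

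At a rejection, $\|y\|^2=\langle y,Jv\rangle\le\|Jy\|\|v\|$, so $\|Jy\|>\eta N\|y\|$. The vector $y'$ of any later rejection is orthogonal to $y$ and $J^2y$. Hence $y'\perp y$ and $Jy'\perp Jy$. Thus $j$ rejections give a $j$-dimensional subspace showing that $s_j(J)>\eta N$. □

**Lemma 3.2.** *In every accepted iteration,*

$$t_k\rho(m)+a\chi(m)\le\kappa(2c-\omega+2\eta). \tag{3.6}$$

*Proof.* We have $t_{k+1}W=t_kX+a(m+\kappa\xi)$ and $\langle G,d\rangle=-\|d\|_B^2$. Therefore

$$t_k\rho(m)+a\chi(m)=\langle G,t_{k+1}Y-t_kX-am\rangle+D=-D+\kappa a\langle G,\xi\rangle. \tag{3.7}$$

Put $v=J(X-m-\kappa\xi)$. This vector differs from $v_0-T\xi$ by $\kappa(J-\hat J)\xi$. The difference is orthogonal to $\xi$, because $J-\hat J$ is skew. Its $\pi$-norm is at most $\kappa\eta$, by (3.5) and Lemma 2.2. So

$$\langle v,\xi\rangle\ge\|v\|_\pi-\kappa\eta .$$

The gradients of the two affine functions are

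$$\nabla\rho=\theta v-Jd,\qquad\nabla\chi=-G-J(Y-m)=-G-(1-\theta)v-\kappa J\xi-Jd. \tag{3.8}$$

Take the inner product of the second identity with $a\xi$. Using Lemma 2.4, (3.4), and then the first identity, we obtain

$$a\langle G,\xi\rangle\le c-t_k\theta\|v\|_\pi+\eta+a\|Jd\|_\pi\le c-b+\eta+t_{k+1}\|Jd\|_\pi .$$

Lemma 2.2, (3.4) and (3.5) give $t_{k+1}\|Jd\|_\pi\le2\sqrt{\eta D}\le D+\eta$. Hence (3.7) is at most

$$-D+\kappa(c-b+D+2\eta)\le\kappa(c-b-D+2\eta),$$

which is (3.6). □

**Lemma 3.3.** *Let $c_0=1/40000$.*

*(i) An advance increases $\log Z$ by at most $1/2$.*

*(ii) A descent decreases $\log Z$ by at least $c_0$.*

*(iii) A cut is well defined, multiplies $Z$ by $3/4$, and satisfies $aq\le-\omega/80$.*

*(iv) Each update moves $m$ by at most $2/\sqrt N$.*

*Proof.* Adding an affine function $\varphi$ to $\Gamma$ multiplies $Z$ by $\mathbb E_\pi e^\varphi$. If $\|\nabla\varphi\|_\pi\le1/2$, then (2.2) shows that $\log Z$ increases by at most $\varphi(m)+6\|\nabla\varphi\|_\pi^2$.

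(i) Here $\|\nabla\varphi\|_\pi\le b+c\le1/4$, and (3.6) gives $\varphi(m)\le1/8$.

(ii)–Here $\|\nabla\varphi\|_\pi\le1/480$ and $\varphi(m)\le-1/19200$. The change is at most $-1/38400$.

(iii) Since $t_k\rho(m)>-\omega/40$ and $\omega>1/4$, inequality (3.6) gives

$$a\chi(m)\le\frac c{10}-\frac\omega{40}+\frac\eta{10}\le\frac c{10}-\frac\omega{80}.$$

If $\chi$ were constant, it would be negative, contradicting $\chi(z^*)\ge0$. So $\chi$ has a density under $\pi$, and $q$ exists. By (2.2), $aq\le a\chi(m)-c/10\le-\omega/80$.

(iv) Let $r$ be the density of the new measure with respect to $\pi$. At a cut, $\operatorname{Var}_\pi r=1/3$. In the other cases, Jensen's inequality and (2.2) give $\mathbb E_\pi r^2\le\mathbb E_\pi e^{2(\varphi-\varphi(m))}\le5/2$. So the new mean $m'$ satisfies, for every $v$,

$$\langle v,m'-m\rangle=\mathbb E_\pi\big[(r-1)\langle v,z-m\rangle\big]\le2\|v\|_\pi\le2\|v\|/\sqrt N .\qquad\square$$

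**Lemma 3.4.** *Suppose that*

$$\#\{j:s_j(J)>\eta N\}\le N,\qquad2\sum_j\log_+\frac{s_j(J)}{\eta N}\le N. \tag{3.9}$$

*Then Algorithm 3.1 returns a certificate that is at most $1$ on the unit ball.*

*Proof.* Consider the state after any number $n$ of accepted iterations, of which $k$ are advances and $n_c$ are cuts. We bound $Z$ from below with a Gaussian that is narrow along the normal of every cut.

Let $M=\max\{J^*J,\eta^2N^2I\}$, in the sense of functional calculus, and put $\Sigma_0=\eta^2NM^{-1}$. By (3.9), $\Sigma_0^{-1}-NI$ is positive semidefinite of finite rank, and $\det(N\Sigma_0)\ge e^{-N}$. The operator $M$ commutes with $J$, and $B\preceq2M/\eta$ in every iteration. Hence

$$\|Jv\|_{\Sigma_0}\le\eta\sqrt N\|v\|,\qquad\Sigma_0\preceq2\eta NB^{-1}. \tag{3.10}$$

From $B\succeq\eta N^2I$ and (3.4) we get $\|d\|^2\le D/(\eta N)$. So in every accepted iteration

$$\|Jd\|_{\Sigma_0}\le\sqrt{\eta D},\qquad\|J\xi\|_{\Sigma_0}\le\eta,\qquad a\|G\|_{\Sigma_0}\le\sqrt{32\eta D}. \tag{3.11}$$

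The remaining part of $\nabla\chi$ is a multiple of $J(X-m)$, which need not be small in this norm. Let $u_i$ be the value of $J(X-m)$ at the start of the $i$th accepted iteration. Then $u_1=0$ and

$$u_{i+1}=(1-\lambda\theta)u_i+J\big(\lambda\theta\kappa\xi+\lambda d-(m'-m)\big),$$

where we set $\lambda=1$ at an advance and $\lambda=0$ at a cut. In all cases $0\le\lambda\le1$ and $\lambda^2D\le1/4$. By (3.10), (3.11) and Lemma 3.3(iv), the last term has $\Sigma_0$-norm at most $3\eta+\sqrt\eta/2\le\sqrt\eta$.

Define

$$\Sigma_i^{-1}=\Sigma_{i-1}^{-1}+400\,u_i\otimes u_i,\qquad\tau_i=20\|u_i\|_{\Sigma_{i-1}}.$$

The Sherman–Morrison formula gives $20\|u_i\|_{\Sigma_i}=\tau_i/\sqrt{1+\tau_i^2}$. Since $\Sigma_i\preceq\Sigma_0$,

$$\tau_{i+1}\le\frac{\tau_i}{\sqrt{1+\tau_i^2}}+20\sqrt\eta .$$

The right side increases with $\tau_i$. At $\tau=1/200$ we have $\tau-\tau/\sqrt{1+\tau^2}>6\cdot10^{-8}>20\sqrt\eta$. By induction, $\tau_i\le1/200$ for all $i$.

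Each update divides the determinant by $1+\tau_i^2\le e^{c_0}$. Thus $\Sigma=\Sigma_n$ satisfies

$$\det(N\Sigma)\ge e^{-N-c_0n},\qquad\|u_i\|_\Sigma\le\frac1{4000}\quad(i\le n). \tag{3.12}$$

If iteration $i$ is a cut, then (3.8) reads $\nabla\chi=-G-(1-\theta)u_i-\theta\kappa J\xi-Jd$. Using $D\le\omega$ and $\omega>1/4$, we find

$$a\|\nabla\chi\|_\Sigma\le10\sqrt{\eta D}+4\eta+\frac1{1000}\le\frac\omega{160}. \tag{3.13}$$

Now let $\|z\|\le1$, with $\chi(z)\ge0$ for every $\chi\in\mathcal C$. Choose $V$ in Definition 2.1 to contain $z$ and the range of $\Sigma^{-1}-NI$. Put

$$U=\{y\in V:\ a_i|\langle\nabla\chi_i,y\rangle|\le\omega_i/80\text{ for every cut }i\}.$$

By Lemma 3.3(iii), $z+U\subset P$. Since $U=-U$ and $\cosh\ge1$, pairing $y$ with $-y$ gives

$$Z\ge\int_{z+U}e^\Gamma d\gamma\ge e^{\Gamma(z)-N/2}\gamma(U).$$

Because $\Sigma^{-1}\succeq NI$, the density of $\gamma$ is at least $\det(N\Sigma)^{1/2}$ times that of $\mathcal N(0,\Sigma)$. By (3.13) and Lemma 2.3, the latter measure gives $U$ mass at least $0.95^{n_c}$. Therefore

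$$\log Z\ge\Gamma(z)-N-\tfrac12c_0n+n_c\log0.95 .$$

On the other hand, $Z=1$ initially, so Lemma 3.3 gives

$$\log Z\le\tfrac12k-c_0(n-k-n_c)-n_c\log\tfrac43 .$$

Since $\log(0.95\cdot4/3)>c_0$ and $k\le N$, we conclude that

$$\Gamma(z)\le2N-\tfrac12c_0n. \tag{3.14}$$

Lemma 3.1 allows the choice $z=z^*$, which yields $n\le160000N$. There are at most $N$ rejections. The iteration limit is therefore never reached, and the algorithm stops with $k=N$.

Finally, $t_N=2N$. So (3.14) shows that at each point of the unit ball, either $\Gamma/t_N\le1$ or some $\chi\in\mathcal C$ is negative. By the minimax theorem, some convex combination of these finitely many affine functions is at most $1$ on the whole ball. □

We return to problem (1.1) and write $s_j=s_j(A)$.

**Lemma 3.5.** *Let $\sigma,\Delta>0$ and $\bar x$ be given, with $F_\sigma(\bar x)-\min F_\sigma\le\Delta$. A point $x^+$ with $F_\sigma(x^+)-\min F_\sigma\le\Delta/8$ can be computed with $O(1+\Lambda(\sigma))$ calls, where*

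$$\Lambda(\sigma)=\sum_j\log_+\frac{s_j}{j\sqrt\sigma}.$$

*The singular values need not be known.*

*Proof.* Let $x_\sigma$ minimize $F_\sigma$, and put $p_\sigma=\nabla f(x_\sigma)$. Then $-p_\sigma\in\partial g_\sigma(x_\sigma)$ and $F_\sigma-\min F_\sigma=\varphi_1+\varphi_2$, where

$$\varphi_1(x)=D_f(x,x_\sigma),\qquad\varphi_2(x)=g_\sigma(x)-g_\sigma(x_\sigma)+\langle p_\sigma,x-x_\sigma\rangle\ge\tfrac\sigma2\|x-x_\sigma\|^2 .$$

By (1.2),

$$0\le\varphi_1(x+d)\le\varphi_1(x)+\langle\nabla f(x)-p_\sigma,d\rangle+\tfrac12\|Ad\|^2.$$

Applying this to all multiples of $d$ gives

$$|\langle\nabla f(x)-p_\sigma,d\rangle|\le\sqrt{2\varphi_1(x)}\,\|Ad\|,\qquad\varphi_1(x+d)\le2\varphi_1(x)+\|Ad\|^2. \tag{3.15}$$

Set $\bar p=\nabla f(\bar x)$, $r=\sqrt{8\Delta}$ and $\delta=\Delta/16$. For $z=(z_1,z_2)\in E=H\times H'$ define

$$x(z)=\bar x+\frac r{\sqrt\sigma}z_1,\qquad p(z)=\bar p+rA^*z_2,\qquad Jz=\frac{128}{\sqrt\sigma}(-A^*z_2,\ Az_1),$$

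$$\Psi(z)=\frac1\delta\Big(f(x(z))-\langle\bar p,x(z)\rangle+g_\sigma^*(-p(z))+\langle p(z),\bar x\rangle\Big).$$

Note that $r^2/\delta=128$. With $v(z)=\nabla g_\sigma^*(-p(z))$,

$$\nabla\Psi(z)=\frac r\delta\Big(\frac{\nabla f(x(z))-\bar p}{\sqrt\sigma},\ A(\bar x-v(z))\Big). \tag{3.16}$$

By (2.1), this costs one gradient, one proximal step and two operator products.

We verify (3.1). By the first inequality in (3.15) and the Riesz theorem, $p_\sigma-\bar p=A^*y$ for some $y$ with $\|y\|^2\le2\varphi_1(\bar x)$. Hence there is $z^*$ with $x(z^*)=x_\sigma$, $p(z^*)=p_\sigma$ and

$$\|z^*\|^2\le\frac{2\varphi_2(\bar x)+2\varphi_1(\bar x)}{r^2}\le\frac14 .$$

Since $v(z^*)=x_\sigma$, formula (3.16) gives $\nabla\Psi(z^*)+Jz^*=0$. Moreover,

$$D_\Psi(z+d,z)\le\frac{128}{2\sigma}\big(\|Ad_1\|^2+\|A^*d_2\|^2\big)\le\tfrac12\|Jd\|^2.$$

Run Algorithm 3.1 with $N=1,2,4,\dots$ until it returns a certificate. The singular values of $J$ are the numbers $128s_j/\sqrt\sigma$, each taken twice. By Lemma 2.5, condition (3.9) holds as soon as $N\ge128e(\Lambda(\sigma)+1)/\eta$. Lemma 3.4 then bounds the total number of calls by $O(1+\Lambda(\sigma))$.

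Let $W_i,\mu_i,\bar X$ be as in (3.2) for the returned certificate, and put

$$x^+=\sum_i\mu_iv(W_i),\qquad x'=x(\bar X).$$

The points $v(W_i)$ have already been computed. Keeping only the part of $D_\Psi$ that comes from $f$, and then only the part that comes from $g_\sigma^*$, we get

$$\delta D_\Psi(\bar X,z^*)\ge\varphi_1(x'),\qquad\delta D_\Psi(z^*,W_i)\ge D_{g_\sigma^*}(-p_\sigma,-p(W_i))=\varphi_2(v(W_i)).$$

The last equality is the Fenchel–Young identity. By (3.16), moving from $z^*$ to $z^*+(0,y)$ changes the right side of (3.2) by $\frac r\delta\langle y,A(x^+-x')\rangle$. Every $y$ with $\|y\|\le1/2$ keeps the point in the unit ball. So (3.3) and the convexity of $\varphi_2$ yield

$$\varphi_1(x')+\varphi_2(x^+)+\tfrac r2\|A(x^+-x')\|\le\delta .$$

In particular, $\|A(x^+-x')\|\le2\delta/r\le r$. The second inequality in (3.15) now gives

$$\varphi_1(x^+)+\varphi_2(x^+)\le2\varphi_1(x')+r\|A(x^+-x')\|+\varphi_2(x^+)\le2\delta=\Delta/8 .\qquad\square$$

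The complete method decreases $\sigma$ geometrically, in the manner of [1].

**Algorithm 3.2.** *Spectral proximal gradient method*

**Initialization:** Given $x_0$, $R$ and $\varepsilon>0$, put $\sigma_i=4^i\varepsilon/R^2$.

**Step 1.** For $i=0,1,\dots$ compute

$$\bar x=\operatorname{prox}_{g/(2\sigma_i)}\Big(x_0-\frac{\nabla f(x_0)}{2\sigma_i}\Big)$$

until $\|A(\bar x-x_0)\|^2\le\sigma_i\|\bar x-x_0\|^2$. Call the final index $i_0$.

**Step 2.** For $i=i_0-1,\dots,0$, apply Lemma 3.5 with $\sigma=\sigma_i$ and $\Delta=4\sigma_iR^2$, and replace $\bar x$ by $x^+$. Return $\bar x$.

**Theorem 3.1.** *Under (A1)–(A3), Algorithm 3.2 returns $\bar x$ with $F(\bar x)-F^*\le\varepsilon$ after at most*

$$C\Big(1+\sum_{j\ge1}(L_j+L_j^2)\Big)$$

*calls, where $L_j=\log_+(s_jR/(j\sqrt\varepsilon))$ and $C$ is an absolute constant. If $s_j\le\alpha j^{-\beta}$ for all $j$, with $\beta\ge0$, the number of calls is at most*

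$$C\Big(1+3(1+\beta)^2\big(\alpha^2R^2/\varepsilon\big)^{1/(2+2\beta)}\Big).$$

*Proof.* We claim that the point obtained at index $i\le i_0$ satisfies

$$F_{\sigma_i}(\bar x)\le F^*+\sigma_iR^2. \tag{3.17}$$

At $i=i_0$, the point $\bar x$ minimizes

$$x\mapsto f(x_0)+\langle\nabla f(x_0),x-x_0\rangle+g(x)+\sigma_i\|x-x_0\|^2 .$$

By (1.2) and the test in Step 1, its value at $\bar x$ is at least $F_{\sigma_i}(\bar x)$. Its value at $x^*$ is at most $F^*+\sigma_iR^2$. This proves (3.17) for $i_0$.

If (3.17) holds for $i+1$, then $F_{\sigma_i}(\bar x)-\min F_{\sigma_i}\le F_{\sigma_{i+1}}(\bar x)-F^*\le4\sigma_iR^2$. So Lemma 3.5 applies and gives

$$F_{\sigma_i}(x^+)\le F_{\sigma_i}(x^*)+\tfrac12\sigma_iR^2\le F^*+\sigma_iR^2 .$$

The case $i=0$ is the asserted accuracy.

The test in Step 1 succeeds once $\sigma_i\ge s_1^2$, so $i_0\le1+L_1/\log2$. Furthermore,

$$\sum_{i\ge0}\Lambda(\sigma_i)=\sum_j\sum_{i\ge0}\max\{L_j-i\log2,\,0\}\le\sum_j(L_j+L_j^2).$$

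This proves the first bound.

Under the decay assumption, $L_j\le(1+\beta)\log_+(h/j)$ with $h=(\alpha R/\sqrt\varepsilon)^{1/(1+\beta)}$. Comparison with integrals gives $\sum_j\log_+(h/j)\le h$ and $\sum_j\log_+^2(h/j)\le2h$, and the second bound follows. □

Part (i) of the next theorem is the classical lower bound, restricted to a singular subspace. Part (ii) adapts the alternating chain used for proximal oracles by Woodworth and Srebro [20].

**Theorem 3.2.** *Let $A$ be compact, $n\ge1$ and $\dim H\ge4n+6$. Consider a deterministic method that knows $A$ and either*

*(i) has unrestricted access to $g$ and evaluates $(f,\nabla f)$ at most $n$ times, or*

*(ii) has unrestricted access to $f$ and accesses $g$ through at most $n$ proximal steps.*

*There is a problem satisfying (A1) and (A2) on which its output $\hat x$ obeys*

$$F(\hat x)-F^*\ge c_1\,\frac{s_{2n+3}^2R^2}{(n+2)^2},$$

*where $c_1>0$ is an absolute constant.*

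*Proof.* Assume $x_0=0$ and $L=s_{2n+3}^2>0$. Let $V$ be spanned by eigenvectors for the $2n+3$ largest eigenvalues of $A^*A$, with orthogonal projector $\Pi_V$. Then $L\|\Pi_Vd\|^2\le\|Ad\|^2$.

(i) In dimension $2n+3$, every deterministic method with $n$ first-order calls has error at least an absolute constant times $LR^2/(n+2)^2$ on some convex $\varphi$ that has an $L$-Lipschitz gradient and a minimizer of norm at most $R$ [8, 17]. Apply this on $V$, with $f=\varphi\circ\Pi_V$ and $g=0$.

(ii) Let $f=\frac L2\|\Pi_V\cdot\|^2$ and $l=n+2$, and fix a subspace $V'\perp V$ of dimension $2n+3$. For orthonormal vectors $p_1,\dots,p_l\in V$ and $q_1,\dots,q_l\in V'$, put

$$e_{2i-1}=\frac{q_i+p_i}{\sqrt2},\qquad e_{2i}=\frac{q_i-p_i}{\sqrt2},\qquad r=\frac R{\sqrt{2l}} .$$

Let $g$ be the indicator function of the affine set

$$\Omega=\{x:\ \langle x,e_1\rangle=r,\ \ \langle x,e_{2i}-e_{2i+1}\rangle=0\ \ (1\le i<l)\}.$$

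For every $\lambda$, the operator $\operatorname{prox}_{\lambda g}$ is the projection onto $\Omega$.

Fix $p_1,q_1$ in advance. Denote the queries by $v_1,\dots,v_n$ and put $v_{n+1}=\hat x$. After $v_i$ is issued, choose $p_{i+1},q_{i+1}$ orthogonal to $v_1,\dots,v_i$ and to the vectors already chosen. The dimensions permit this. The normals defining $\Omega$ are mutually orthogonal, so the projection of $v_i$ depends only on $e_1,\dots,e_{2i+1}$. The answers are therefore consistent with the final set $\Omega$.

The point $x^*=r\sum_{j=1}^{2l}e_j$ lies in $\Omega\cap V'$ and has norm $R$, so $F^*=0$. If $\hat x\notin\Omega$, its error is infinite. Otherwise, since $\hat x\perp e_{2l}$, the constraints telescope to $\sqrt2\sum_i\langle\hat x,p_i\rangle=r$. By the Cauchy–Schwarz inequality,

$$F(\hat x)\ge\frac L2\cdot\frac{r^2}{2l}=\frac{LR^2}{8l^2}.\qquad\square$$

**Remark 3.2.** If $s_j\asymp j^{-\beta}$ with $\beta>0$, the two theorems match: as $\varepsilon\to0$, each oracle must be called $\Omega(\varepsilon^{-1/(2+2\beta)})$ times, and one method attains this order for both. For a general compact $A$ on an infinite-dimensional space, let $k$ be the number of positive $L_j$. Theorem 3.2 requires $\Omega(k)-O(1)$ calls of each kind, while Theorem 3.1 uses $O(1+k(1+L_1)^2)$.

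## 4. Application in image deblurring

Consider the restoration model

$$\min_x\ \psi(Kx)+g(x), \tag{4.1}$$

where $K$ is a periodic convolution and $\psi$ is convex with an $L$-Lipschitz gradient. Then (1.2) holds with $A=\sqrt L\,K$. The data term may be least squares, as in the LASSO model of [11], or a nonquadratic term such as the Huber loss. The regularizer $g$ is any proper lower semicontinuous convex function for which (A2) holds.

The singular values of $K$ are obtained by ordering the moduli of the Fourier coefficients $\hat K(\nu)$. We estimate them for the three types of blur used in [11].

(i) For horizontal motion over $l$ pixels of an $m\times m$ image, $|\hat K(\nu)|\le\min\{1,m/(2l|\nu_1|)\}$ for $|\nu_1|\le m/2$. Each value of $\nu_1$ occurs $m$ times, so $s_j(K)=O(m^2/(lj))$.

(ii) For the untruncated Gaussian kernel on the two-dimensional torus, $\hat K(\nu)=e^{-c|\nu|^2}$. Counting lattice points gives $s_j(K)=O(e^{-c'j})$ for some $c'>0$.

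(iii) For the out-of-focus kernel on that torus, which is the normalized indicator of a disk, $\hat K(\nu)=O(|\nu|^{-3/2})$. Hence $s_j(K)=O(j^{-3/4})$.

Table 1 lists what Theorem 3.1 then gives, with $Q=LR^2/\varepsilon\ge2$. In the last two rows the constants depend on the kernel but not on $\psi$ or $g$. They remain valid for every Fourier discretization, since restricting $K$ to a subspace cannot increase its singular values.

**Table 1.** Proved bounds on the total number of calls for (4.1).

| Blur | FISTA | Algorithm 3.2 |
|---|---|---|
| Motion | $O(Q^{1/2})$ | $O(\min\{Q^{1/2},\,ml^{-1/2}Q^{1/4}\})$ |
| Gaussian | $O(Q^{1/2})$ | $O(\log^3Q)$ |
| Out of focus | $O(Q^{1/2})$ | $O(Q^{2/7})$ |

## 5. Conclusions

Under (A1)–(A3), decay of the singular values reduces the number of gradients and the number of proximal steps at the same time, for a nonquadratic $f$ and an arbitrary convex $g$. For $s_j\asymp j^{-\beta}$ with $\beta>0$, the resulting rate $n^{-2-2\beta}$ is optimal among deterministic methods.

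The result concerns oracle complexity. The method computes moments of Gaussians restricted to polyhedra and its constants are very large, so we make no claim about running time. Three questions remain: whether cheaper centers can replace the centroids, whether the logarithmic gap for general spectra can be closed, and whether the same bounds hold without access to $A$.
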